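# Optimal Decision Tree with Almost Independent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *Optimal Decision Tree with Noise* (ODTN) problem, one of $m$ hypotheses must be identified with certainty using $n$ binary tests, some of whose outcomes are noisy. Jia, Navidi, Nagarajan and Ravi model the noisy outcomes as independent fair coins. We ask how much of this independence is needed. Say that the noise has *level* $k$ if every parity of at most $k$ noisy outcomes has bias at most $2^{-k}$, as is the case for $k$-wise independent noise. Our policies are not told the noise distribution, and we compare them with the optimum for independent noise. For an unrestricted number of tests, the worst-case loss is $\sqrt m+m2^{-k}$, up to factors polynomial in $k\log m$. Thus correlations of size $m^{-100}$ can already cost a factor of about $\sqrt m$. In contrast, for every $\delta>0$, a level polylogarithmic in $mn$ lets a polynomial-time policy lose only $O((mn)^\delta)$, however deep the optimal tree is. No such guarantee is possible for the more general problem of adaptive submodular ranking with noise.

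## 1 Introduction

An instance of the ODTN problem is a table that records how each test responds under each hypothesis, together with a prior on the hypotheses. Some entries are marked $\star$, meaning that the response is not determined. A policy performs tests until every hypothesis but one has been contradicted, and it pays for the expected number of tests.

Jia et al. (2023) treat the $\star$-entries as independent fair coins, and they note that independence is a strong assumption. It is also hard to check. In their chemical identification data, a $\star$ is simply a missing entry. One might hope that any few such entries behave almost like independent coins, but one can hardly know their joint law. This raises the following question.

> If an instance is cheap under independent noise, does it remain cheap when the noise only looks independent on small sets of tests?

The difficulty comes from adaptivity. A decision tree of depth $d$ is sensitive to correlations among $d$ outcomes, and $d$ may be polynomial in $m$. The tests that the tree selects can all be uninformative, even though every small set of tests fixed in advance looks independent. We show that the amount of independence needed is nevertheless governed by $\log(mn)$ and not by the depth.

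### 1.1 Contributions

Let OPT be the optimum under independent noise, and let $N=\max\{m,n,4\}$. All our policies have zero error, allow any prior and any number of $\star$'s, and do not know the noise distribution.

1. **Logarithmic Independence.** A deterministic polynomial-time policy has cost $O(\sqrt{m\cdot\mathrm{OPT}}\log m+m2^{-k})$ under every noise model of level $k$ (Theorem 5).

2. **A Matching Lower Bound.** The resulting ratio is optimal up to factors polynomial in $k\log m$ (Theorem 6 and Corollary 7).
   - **Scope:** The bound holds for the uniform prior, for exactly fair marginals, and for computationally unbounded policies that know the noise distribution.
   - **Polynomial-size Instances:** For $k=O(\log m)$ and any fixed $\delta>0$, polynomially many tests force a loss of $m^{1/2-\delta}$.

3. **Polylogarithmic Independence.** Our main result is a polynomial-time policy with cost $O(q^3N^{4/q}\log^2m)\cdot\mathrm{OPT}$ at level $(\log N)^{O(q^2)}$, for any integer $1\le q\le\log N$ (Theorem 13).
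   - **Implications:** A polylogarithmic level gives ratio $O(N^\delta)$ for any fixed $\delta>0$. A level of $N^{o(1)}$ gives ratio $N^{o(1)}$.
   - **Technique:** We build a policy whose decisions, including its comparisons of posterior probabilities, are computed from the outcomes by a bounded-depth circuit.

4. **A Separation from Submodular Ranking.** Most results of Jia et al. extend to *Adaptive Submodular Ranking with Noise* (ASRN). Theorem 13 does not. There, exactly $k$-wise independent noise can cost a factor $\Omega(n/(k\log n))$ (Proposition 14).

Two questions remain open. We do not know whether a polylogarithmic level permits a polylogarithmic ratio. Also, our ODTN lower bound uses small nonzero correlations, so exactly $k$-wise independent noise may be easier.

### 1.2 Related Work

The closest work is Jia et al. (2023). For independent noise, their ratio is $O(\min\{c,r\}+\log m)$, where $c$ and $r$ bound the number of $\star$'s per hypothesis and per test. We borrow two ideas from their treatment of sparse instances: testing a shortlist of likely hypotheses, and viewing the confirmation of a hypothesis as a covering problem. Gan, Jia and Li (2021) study independent noise when a small error probability is allowed.

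Correlated outcomes have been handled when their law is known. It may be given as a list of scenarios (Golovin, Krause and Ray, 2010; Navidi, Kambadur and Nagarajan, 2020) or through latent causes (Chen, Hassani and Krause, 2017). We know of no earlier guarantee for ODTN under unknown noise of limited independence.

Limited independence has been studied for prophet inequalities and contention resolution (Caragiannis et al., 2021; Dughmi, Kalayci and Patel, 2023). Abdallah and Wajc (2026) show that a prophet algorithm ignorant of the joint law needs almost full independence to beat half of the best online policy.

Several of our tools are standard. Lemma 2 is a randomized form of the majority-path argument used by Navidi et al. (2020). Shrinking a candidate set by a polynomial factor per round appears in Agarwal, Assadi and Khanna (2019) and Ghuge, Gupta and Nagarajan (2021). Having few rounds does not suffice here, because each batch must also be *selected* in small depth. For this we use geometrically increasing sampling rates, as in distributed covering (Kuhn and Wattenhofer, 2005), and approximate counting in bounded depth (Ajtai and Ben-Or, 1984).

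## 2 Preliminaries

There are $m\ge2$ hypotheses, and the true hypothesis $\bar i$ is drawn from a known prior $\pi$. Each of the $n$ tests is a map $T:[m]\to\{+1,-1,\star\}$. Logarithms are base 2, and $L:=\lceil2\log m\rceil$.

A *noise model* $\nu$ specifies, for each $i$, a distribution $\nu_i$ on outcome vectors $\omega\in\{\pm1\}^n$ such that $\omega_T=T(i)$ whenever $T(i)\ne\star$. The vector $\omega\sim\nu_{\bar i}$ is drawn once, so the noise is persistent. In the *fair* model, the $\star$-coordinates are independent and uniform.

Performing $T$ reveals $\omega_T$ and *eliminates* every $j$ with $T(j)=-\omega_T$. A hypothesis *survives* a set of tests if none of them eliminates it, and it is *alive* if it survives the tests performed so far. A policy stops when at most one hypothesis is alive. We write $\mathrm{OPT}_\nu$ for the least expected cost under $\nu$, and OPT for the fair model.

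**Assumption (Identifiability).** Any two hypotheses have opposite non-$\star$ values on some test.

Performing such a test is a *duel*, and it eliminates one of the two. Hence $1\le\mathrm{OPT}\le m-1$.

**Definition (Level).** For an integer $k\ge1$, the model $\nu$ has **level** $k$ if
$$\Big|\mathbb E_{\nu_i}\prod_{T\in S}\omega_T\Big|\le2^{-k}$$
for every $i$ and every nonempty set $S$ of at most $k$ tests with $T(i)=\star$.

The benchmark is OPT because a policy ignorant of $\nu$ cannot compete with $\mathrm{OPT}_\nu$. For example, take the uniform prior and $m$ tests that each single out one hypothesis. Add $\lceil\log m\rceil$ blocks of $k+1$ all-$\star$ tests, whose parities spell out $\bar i$ under a secret relabeling. The cost is $O(k\log m)$ with the secret and $\Omega(m)$ without it.

We say that $T$ **threatens** the ordered pair $(i,j)$ if $T(j)\notin\{T(i),\star\}$. When $i$ is true, only these tests can eliminate $j$. If $T(i)\ne T(j)$, then $T$ threatens $(i,j)$ or $(j,i)$.

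For a set $W$ of tests, let $a_{ij}$ count the tests in $W$ that threaten $(i,j)$, and let $b_i$ count those with $T(i)=\star$. Write $j\succ_W i$ if $\pi_j2^{-b_j}>\pi_i2^{-b_i}$, with ties broken by index. Under fair noise, this orders the survivors of $W$ by posterior probability. If $i$ and $j$ can both survive $W$, then
$$b_i-b_j=a_{ij}-a_{ji}.\tag{1}$$

Fix an optimal deterministic policy $\Phi^*$ for the fair model, and let $C^*$ be its cost on $\omega$. The *history* of a procedure consists of its coin tosses and observations so far. The next two lemmas concern the fair model and are proved in Appendix A.

**Lemma 1 (Survival).** *Fix any procedure and any true hypothesis $i$. With probability at least $1-1/m$, no $j$ survives $L$ distinct performed tests that threaten $(i,j)$, taking the first $L$ such tests.*

**Lemma 2 (Similar Hypotheses Are Expensive).** *Let $\sigma$ be a history with performed set $W$, let $Z$ be a set of $s$ survivors of $W$, and let $g>0$. Suppose that each test outside $W$ takes a single value in $\{+1,-1,\star\}$ on all but at most $g$ members of $Z$. Then*
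$$\sum_{i\in Z}\mathbb E[C^*\mid\sigma,\bar i=i]\ge\frac{s(s-1)}{4g}.$$

## 3 ODTN with Logarithmic Independence

This section gives a policy whose cost is controlled by the number of hypotheses that survive certain *fixed* sets of tests. Limited independence suffices to bound these numbers in expectation. Fix an integer $t\ge1$.

### 3.1 Screening

We build a set $Q$ in $4L$ disjoint *layers*. The *classes* of a layer are the maximal sets of hypotheses on which every test of that layer is constant, with $\star$ counted as a value. Each layer starts empty. We add a test to it as long as some test, not yet used in any layer, has more than $t$ members of some class outside its most frequent value on that class.

Let $R$ be the number of hypotheses $j\succ_Q\bar i$ that survive $Q$.

**Lemma 3 (The True Hypothesis Ranks High).** *We have $|Q|\le4Lm\log m/t$. Under fair noise, $\mathbb E R\le4t\cdot\mathrm{OPT}+1$.*

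### 3.2 Verification

For each $i$ we build a set $Q_i$, starting from the empty set. Call $(i,j)$ *open* if fewer than $L$ tests of $Q_i$ threaten it. As long as some test outside $Q_i$ threatens more than $t$ open pairs $(i,j)$, we add it.

Let $A$ be the number of hypotheses $j\ne\bar i$ that survive $Q_{\bar i}$.

**Lemma 4 (Few Rivals Remain).** *We have $|Q_i|\le mL/t$. Under fair noise, $\mathbb E A\le t\cdot\mathrm{OPT}+1$.*

### 3.3 The Algorithm

**Algorithm 1.** Perform $Q$, and set $s_0=\lceil mL/t\rceil$. For $s=s_0,2s_0,4s_0,\dots$, do the following until one hypothesis is alive.

1. Take the first $s$ survivors of $Q$ in the order $\succ_Q$. Run duels among them until at most one is alive.
2. If one of them, say $z$, is alive, perform $Q_z$.
3. Run up to $s$ duels among all alive hypotheses.

**Theorem 5 (Algorithm for Logarithmic Independence).** *A value of $t$ can be computed in polynomial time such that, for every $k$ and every noise model of level $k$, Algorithm 1 has expected cost*
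$$O\big(\sqrt{m\cdot\mathrm{OPT}}\,\log m+m2^{-k}\big).$$

The proofs are in Appendix B.

## 4 A Matching Lower Bound

A good policy for fair noise may read a few noisy outcomes, treat them as an address, and then perform tests tailored to that address. Any one tailored test is relevant with tiny probability. The noise can therefore disable all the relevant tests while barely changing the law of any small fixed set of outcomes.

**Theorem 6 (Lower Bounds).** *Let $k\ge1$, $0<\zeta\le1/3$ and $K=\lceil k/\zeta^2\rceil+L$. Each of the following holds for some instance with $m$ equally likely hypotheses and some noise model $\nu$ of level $k$.*

*(a) $n=2^{O(K)}$, $\mathrm{OPT}=O(K+\log^2m)$ and $\mathrm{OPT}_\nu=\Omega\big((m/K)^{(1-3\zeta)/2}\big)$.*

*(b) $n=O(m)$, $\mathrm{OPT}=O(\log^2m)$ and $\mathrm{OPT}_\nu=\Omega(m2^{-k})$.*

*In both cases every noisy outcome is exactly unbiased, and parities of every size have bias at most $2^{-k}$.*

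The proof is in Appendix C. A small constant $\zeta$ and $k=O(\log m)$ give the polynomial-size instances of Section 1.1. Taking $\zeta=1/(3\log m)$ and using Theorem 5 gives the following.

**Corollary 7 (The Price of Almost Independence).** *Let $P(m,k)$ be the supremum of $\mathrm{OPT}_\nu/\mathrm{OPT}$ over instances with $m$ hypotheses and noise models of level $k$. Then*
$$\Omega\Big(\frac{\sqrt m}{k^{3/2}\log^3m}+\frac{m2^{-k}}{\log^2m}\Big)\le P(m,k)\le O\big(\sqrt m\log m+m2^{-k}\big).$$

In particular, the price stays at $m^{1/2\pm o(1)}$ throughout the range $\frac12\log m\le k\le m^{o(1)}$.

## 5 ODTN with Polylogarithmic Independence

The instances in Theorem 6(a) have more than $2^k$ tests. We now show that the $\sqrt m$ loss disappears when $k$ is sufficiently large compared with $\log N$. We use two known results.

**Theorem 8 (Limited Independence and Circuits).**

*(a) (Braverman, 2010; in this form Harsha and Srinivasan, 2016, Corollary 14.) Consider a circuit of size $S$ and depth $d$ with NOT gates and unbounded fan-in AND and OR gates. Its acceptance probability changes by at most $\eta$ when uniform inputs are replaced by $(\log S)^{O(d)}\log(1/\eta)$-wise independent uniform bits.*

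*(b) (Alon, Goldreich and Mansour, 2003.) Suppose that every nonempty parity of at most $k_0$ of $n$ random bits has bias at most $\varepsilon$. Then their law is within total variation distance $n^{k_0}\varepsilon$ of a $k_0$-wise independent uniform law.*

Fix an integer $1\le q\le\log N$. Put $B=\lceil N^{1/q}\rceil$ and $u_\ell=B^{q-\ell}$, so that $u_0\ge N$ and $u_q=1$.

### 5.1 Selecting a Batch in Small Depth

Exact counting is not available in small depth, so we count by sampling. Let $h=\lceil c_0\log N\rceil$ for a large constant $c_0$. The *counter* $\mathrm{Count}_\tau(X)$ takes a set $X$ and a threshold $\tau>0$.

- If $\tau\le h$, it returns 1 exactly when $|X|\ge\tau$.
- If $\tau>h$, it retains each element independently with probability $h/\tau$. It returns 1 exactly when at least $3h/4$ elements are retained.

A counter *errs* if it returns 0 when $|X|\ge\tau$, or returns 1 when $|X|\le\tau/2$. By Chernoff's inequality, this has probability at most $e^{-h/32}$.

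The next subroutine selects a batch of tests for a set $P$ of ordered pairs of hypotheses.

**Saturate$(P,\tau)$.** Start with $Q=\emptyset$ and with every test a *candidate*. A pair in $P$ is *open* while fewer than $L$ tests of $Q$ threaten it. For $a=0,\dots,q$:

1. Discard each candidate $T$ for which $\mathrm{Count}_\tau(\{\text{open pairs threatened by }T\})=0$.
2. Move each remaining candidate into $Q$ independently with probability $B^{a-q}$.

Return $Q$.

**Lemma 9 (Saturation).** *If no counter errs, then every test outside $Q$ threatens fewer than $\tau$ pairs that are open at the end. Moreover,*
$$\mathbb E\big[|Q|\cdot\mathbf 1(\text{no counter errs})\big]\le1+2qBL|P|/\tau.$$

### 5.2 The Algorithm

Let $D$ be a guess for the cost of $\Phi^*$. Each of the next two subroutines uses its own coins and ignores outcomes observed outside it.

**Shortlist$(D)$.** Set $U_0=[m]$ and $W=\emptyset$. For $\ell=1,\dots,q$:

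1. Perform the batch Saturate$(U_{\ell-1}\times U_{\ell-1},\,u_\ell^2/D)$ and add it to $W$.
2. Call $i\in U_{\ell-1}$ *plausible* if it survives $W$ and $a_{ij}<L$ for every $j$ that survives $W$.
3. Let $U_\ell$ consist of the plausible $i$ with $\mathrm{Count}_{2u_\ell}(\{\text{plausible }j: j\succ_W i\})=0$.

**Verify$(z,D)$.** Set $A_0=[m]\setminus\{z\}$. For $\ell=1,\dots,q$:

1. Perform the batch Saturate$(\{z\}\times A_{\ell-1},\,u_\ell/D)$.
2. Let $A_\ell$ consist of the members of $A_{\ell-1}$ that survive this batch.
3. Give up if $\mathrm{Count}_{2u_\ell}(A_\ell)=1$.

Verify *succeeds* if it never gives up and $A_q=\emptyset$.

An *attempt* with parameter $D$ runs Shortlist$(D)$ and then Verify$(z,D)$ for every $z\in U_q$. It succeeds if one of these verifications does, in which case only one hypothesis is alive.

**Algorithm 2.** Make independent attempts with $D=1,2,4,\dots,2^{\lceil\log m\rceil}$ until one succeeds. If all fail, finish with duels.

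### 5.3 Analysis Outline

We bound the cost of an attempt for every outcome vector. We then bound its failure probability under fair noise, and transfer this bound using Theorem 8. Throughout, $1\le D\le2m$.

**Lemma 10 (Attempts Are Cheap).** *For every fixed $\omega$, an attempt has expected cost $O(q^2B^3LD)$.*

**Lemma 11 (Attempts Succeed under Fair Noise).** *Under fair noise, an attempt fails with probability $O(qB\cdot\mathrm{OPT}/D)$.*

**Lemma 12 (Attempts Are Shallow).** *For every fixing of the coins, the success of an attempt is computed from $\omega$ by a circuit of depth $O(q^2)$ and size $2^{O(\log^2N)}$.*

**Theorem 13 (Algorithm for Polylogarithmic Independence).** *There is an absolute constant $c_1$ such that, under every noise model of level $k\ge(\log N)^{c_1q^2}$, Algorithm 2 has expected cost*
$$O\big(q^3N^{4/q}\log^2m\big)\cdot\mathrm{OPT}.$$
*It runs in polynomial time and always identifies the true hypothesis.*

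With $q=\lceil(\log N)^{1/3}\rceil$, both the level and the ratio are $N^{o(1)}$. The proofs are in Appendix D.

## 6 No Extension to the ASRN Problem

In an ASRN instance with a single scenario, each selected element returns a response, which is either fixed or noisy. Elements are selected until a monotone submodular function $f$ of the observed element–response pairs rises from 0 to 1. The *separability* is the least positive marginal increment of $f$.

**Proposition 14 (Submodular Goals Need More Independence).** *Let $k\ge1$, $M\ge2$ and $K=(k+1)\lceil\log M\rceil$. There is a single-scenario ASRN instance with $M+K$ elements and separability $\Omega(1/(K^2M))$ whose optimum under fair noise is at most $K+1$. Under some $k$-wise independent noise, its optimum is at least $M$.*

The proof is in Appendix E.

## Appendix A. Proofs of the Lemmas on Fair Noise (Section 2)

**Proof of Lemma 1.** Given the past, each new test that threatens $(i,j)$ eliminates $j$ with probability at least $1/2$. So $j$ survives the first $L$ of them with probability at most $2^{-L}\le m^{-2}$. Take a union bound over $j$. ∎

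**Proof of Lemma 2.** Assume $s\ge2$. For $T\notin W$, let $v_T$ be the value that $T$ takes on all but at most $g$ members of $Z$. Define a random vector $\omega^0$ as follows. On $W$ it agrees with $\sigma$. For $T\notin W$, it equals $v_T$ if $v_T\ne\star$, and it is an independent fair coin otherwise.

For $i\in Z$, obtain $\omega^i$ from $\omega^0$ by resetting each coordinate $T\notin W$ with $T(i)\ne v_T$. The new value is $T(i)$, or a fresh fair coin if $T(i)=\star$. Then $\omega^i$ has the law of $\omega$ given $\sigma$ and $\bar i=i$.

Run $\Phi^*$ on $\omega^0$ for $d=\lfloor(s-1)/(2g)\rfloor$ tests, or until it stops. Call $i\in Z$ *unaffected* if none of these coordinates was reset in $\omega^i$. At least $s-dg\ge(s+1)/2>1$ members are unaffected, and all of them survive these tests. Hence $\Phi^*$ has not stopped.

For each unaffected $i$, the run on $\omega^i$ begins identically, so it costs at least $d+1>(s-1)/(2g)$. Sum over the unaffected members and take expectations. ∎

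## Appendix B. Analysis of Algorithm 1 (Section 3)

### B.1 Proof of Lemma 3

Each test added to a layer moves more than $t$ hypotheses into classes of at most half their previous size. This can happen to a hypothesis at most $\log m$ times per layer. So each layer has at most $m\log m/t$ tests.

Call $i$ and $j$ *far* if they differ on at least $2L$ tests of $Q$, and *near* otherwise.

**Far pairs.** Suppose that $j\succ_Q i$ are far and can both survive $Q$. This pair contributes $\pi_i2^{-a_{ij}}$ to $\mathbb ER$. By (1), this is at most $\pi_j2^{-a_{ji}}$. Since $a_{ij}+a_{ji}\ge2L$, it is at most $\sqrt{\pi_i\pi_j}\,2^{-L}$. As $(\sum_i\sqrt{\pi_i})^2\le m$, far pairs contribute at most $m2^{-L}\le1$ in total.

**Near pairs.** Let $R_\ell$ count the survivors $j\succ_Q\bar i$ in the class of $\bar i$ in layer $\ell$. Near hypotheses share a class in more than $2L$ layers. Hence near pairs contribute at most $\frac1{2L}\sum_{\ell=1}^{4L}\mathbb ER_\ell$, and it suffices to show that $\mathbb ER_\ell\le2t\cdot\mathrm{OPT}$.

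Condition on the outcomes $\sigma$ of $Q$, and fix a class of layer $\ell$. List its survivors as $i_1\succ_Q i_2\succ_Q\cdots$, with posterior probabilities $\mu_1\ge\mu_2\ge\cdots$. Put $c_p=\mathbb E[C^*\mid\sigma,\bar i=i_p]$.

By the stopping rule of the layer, Lemma 2 applies with $g=t$ to every prefix of this list. Thus, for all $s$,
$$\sum_{p\le s}(p-1)=\frac{s(s-1)}2\le2t\sum_{p\le s}c_p.$$
Multiply by $\mu_s-\mu_{s+1}\ge0$, with $\mu=0$ beyond the end of the list, and sum over $s$. This gives
$$\sum_p\mu_p(p-1)\le2t\sum_p\mu_pc_p.$$
Summing over the classes yields $\mathbb E[R_\ell\mid\sigma]\le2t\,\mathbb E[C^*\mid\sigma]$. Now average over $\sigma$. ∎

### B.2 Proof of Lemma 4

Each pair is threatened at most $L$ times while it is open, so $|Q_i|\le mL/t$.

Let $i$ be true. If $(i,j)$ is not open at the end, then $j$ survives $Q_i$ with probability at most $2^{-L}$. Such $j$ contribute at most 1 to $\mathbb EA$.

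Every other survivor $j\ne i$ is eliminated by $\Phi^*$ using a test that lies outside $Q_i$ and threatens $(i,j)$. Each such test threatens at most $t$ open pairs. So there are at most $tC^*$ of these survivors. ∎

### B.3 Proof of Theorem 5

The iteration with parameter $s$ costs at most $3s$. If $s\ge\max\{R+1,A\}$, then Step 1 finds $z=\bar i$ and Step 3 eliminates all remaining rivals. For every $\bar i$ and $\omega$, the total cost is therefore at most
$$|Q|+6s_0+12(R+A+1).\tag{2}$$

Given $\bar i$, each of $R$ and $A$ is a sum of at most $m$ indicators. Each indicator that is not identically zero says that a fixed set of noisy outcomes takes a fixed pattern. So the fair expectation of (2) can be computed in polynomial time.

Choose $t\in\{1,\dots,mL\}$ to minimize it. Lemmas 3 and 4, applied with $t=\lceil L\sqrt{m/\mathrm{OPT}}\rceil$, show that the minimum is $O(\sqrt{m\cdot\mathrm{OPT}}\log m)$.

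Now let the noise have level $k$, and consider a pattern on $w$ noisy outcomes. Restrict it to $\min\{w,k\}$ of them, and expand the indicator of the restricted pattern into parities. This bounds the probability of the pattern by
$$2^{-\min\{w,k\}}+2^{-k}\le2^{-w}+2^{1-k}.$$
Hence $\mathbb ER$ and $\mathbb EA$ each exceed their fair values by at most $m2^{1-k}$. ∎

## Appendix C. Proof of Theorem 6: The Lower Bounds

### C.1 The Instance for Part (a)

If $m<128K$, the claimed lower bound is a constant, and a noiseless instance with $\lceil\log m\rceil$ tests suffices. Otherwise, let $w\ge1$ be the largest integer with $32K4^w\le m$. Designate $M=16K4^w$ hypotheses as *decoys*, and call the rest *ordinary*. At least half of the hypotheses are ordinary.

Give each decoy a *pattern* consisting of $w$ distinct coordinates of $[K]$ and a sign for each. For $x\in\{\pm1\}^K$, let $A(x)$ be the set of decoys whose patterns agree with $x$. Call $x$ and $y$ *close* if they agree on more than $(1/2+\zeta)K$ coordinates. Put $\lambda=16K(1+2\zeta)^w$.

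We can choose the patterns so that
$$|A(x)|\ge8K2^w\ \text{ for all }x,\qquad |A(x)\cap A(y)|\le2\lambda\ \text{ for all }x,y\text{ that are not close}.\tag{3}$$
To see this, choose them independently and uniformly. Both sizes are then binomial. The first has mean $16K2^w$, and the second has mean at most $M2^{-w}(1/2+\zeta)^w=\lambda$. By Chernoff's inequality, (3) fails with probability at most $2^Ke^{-2K}+4^Ke^{-5K}<1$.

There are five kinds of tests.

| Kind | Indexed by | Value on decoys | Value on ordinary hypotheses |
|---|---|---|---|
| Address | a coordinate in $[K]$ | the pattern's sign there, or $\star$ if it has none | $\star$ |
| Index | a bit position $b$ | $\star$ | bit $b$ of the index, as $\pm1$ |
| Singleton | a decoy $j$ | $+1$ on $j$, otherwise $-1$ | $-1$ |
| Decoy ($L$ copies) | a bit position $b$ and a bit $v$ | $\star$ if bit $b$ of the index is $v$, otherwise $+1$ | $+1$ |
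| Shortcut ($L$ copies) | $y\in\{\pm1\}^K$ | $-1$ on $A(y)$, otherwise $\star$ | $\star$ |

The index and singleton tests ensure identifiability, and $n=2^{O(K)}$.

### C.2 The Cost under Fair Noise

Perform all address, index and decoy tests. Let $x$ be the outcome of the address tests, and perform the $L$ shortcuts for $x$.

If $\bar i$ is ordinary, its only rivals before the shortcuts are the members of $A(x)$. The shortcuts eliminate all of them with probability $1-2^{-L}$. If $\bar i$ is a decoy, every pair $(\bar i,j)$ with $j\ne\bar i$ is threatened by at least $L$ decoy tests, so Lemma 1 applies.

In either case we are done with probability at least $1-1/m$, and otherwise we finish with duels. Thus $\mathrm{OPT}=O(K+\log^2m)$.

### C.3 The Cost under Correlated Noise

Assign a coin to each test, independently of $\bar i$. The outcome of $T$ is its coin whenever $T(\bar i)=\star$. First draw all coins independently and uniformly, and let $x$ be the vector of address coins. Then draw one further uniform sign $\xi$. For every $y$ close to $x$, overwrite the coins of all shortcuts for $y$ with $\xi$.

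Every coin is unbiased. A nonempty parity that involves no shortcut has bias zero. A parity that involves a shortcut for $y$ has conditional mean zero whenever $x$ is not close to $y$. By Hoeffding's inequality, its bias is at most $e^{-2\zeta^2K}\le2^{-k}$.

With probability at least $1/4$, the true hypothesis is ordinary and $\xi=-1$. On this event all of $A(x)$ must be eliminated, and the tests act on $A(x)$ as follows.

- Address, index and decoy tests eliminate no member.
- Shortcuts close to $x$ return $-1$ and eliminate no member.
- A singleton test eliminates at most one member.
- Any other shortcut eliminates at most $2\lambda$ members, by (3).

Every policy therefore performs at least
$$\frac{8K2^w}{2\lambda}=\frac{2^w}{4(1+2\zeta)^w}\ge\frac{2^{(1-3\zeta)w}}4$$
tests on this event. Since $4^w>m/(128K)$, part (a) follows.

### C.4 Part (b)

Take $\lfloor m/2\rfloor$ decoys, and keep the index, singleton and decoy tests. Use no address tests and just $L$ shortcuts, each equal to $-1$ on all decoys and $\star$ elsewhere. As in Section C.2, $\mathrm{OPT}=O(\log^2m)$.

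With probability $2^{-k}$, overwrite all shortcut coins with one uniform sign $\xi$. Every coin is unbiased, and every parity has bias at most $2^{-k}$. With probability at least $2^{-k}/4$, the true hypothesis is ordinary and all shortcuts return $-1$. Each decoy then requires its own singleton test. ∎

## Appendix D. Analysis of Algorithm 2 (Section 5)

Draw all coins of an attempt in advance, including those of Verify$(z,D)$ for every $z\in[m]$. Each counter receives one retention coin for every possible element of its input. There are $N^{O(1)}$ counters. For $c_0$ large enough and any fixed $\omega$, the probability that some counter errs is at most $1/N$.

### D.1 Proof of Lemma 9

The last step moves every remaining candidate into $Q$, so each test outside $Q$ was discarded at some point. At that point it threatened fewer than $\tau$ open pairs, and the set of open pairs only shrinks.

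Step $a=0$ adds at most $nB^{-q}\le1$ tests in expectation. For $a\ge1$, let $p=B^{a-1-q}$. Consider a pair threatened by $g\ge1$ of the candidates that are subjected to sampling in step $a-1$. The waiting time for $L$ successes in trials of probability $p$ has mean $L/p$. By Markov's inequality, the pair remains open with probability at most $L/(pg)$.

Let $I$ be the number of incidences between candidates and the open pairs they threaten at the start of step $a$. The preceding bound gives $\mathbb EI\le|P|L/p$. If no counter errs in step $a$, at most $2I/\tau$ candidates are kept. Each is added with probability $Bp$. So step $a$ contributes at most $2BL|P|/\tau$ to the expectation. ∎

### D.2 Proof of Lemma 10

As long as no counter errs, we have $|U_\ell|\le2u_\ell$, and Verify continues only when $|A_\ell|\le2u_\ell$. In particular $|U_q|\le2$. So there are at most $3q$ calls to Saturate, each with $|P|/\tau\le4B^2D$.

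By Lemma 9, error-free runs contribute $O(q^2B^3LD)$ to the expected cost. The remaining runs have probability at most $1/N$ and perform at most $n\le N$ distinct tests. ∎

### D.3 Proof of Lemma 11

**Step 1: The true hypothesis reaches the shortlist.** Apply Lemma 1 to Shortlist. Except with probability $1/m$, the true hypothesis is plausible at every stage $\ell$ with $\bar i\in U_{\ell-1}$. If no counter errs, a plausible hypothesis is dropped only if it belongs to
$$F_\ell:=\{\text{plausible }i:\text{ more than }u_\ell\text{ plausible }j\text{ satisfy }j\succ_W i\}.$$

Condition on a history $\sigma$ that ends just after the batch of stage $\ell$, in which no counter has erred and $F_\ell\ne\emptyset$. Let $Z$ consist of the first $s=u_\ell+1$ plausible hypotheses, and let $\theta$ be the least posterior probability in $Z$. Then
$$\Pr[\bar i\in F_\ell\mid\sigma]\le|U_{\ell-1}|\,\theta\le2Bu_\ell\theta.\tag{4}$$

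By plausibility, every pair in $Z\times Z$ is open at the end of this call to Saturate. By Lemma 9, a test $T\notin W$ threatens fewer than $\tau=u_\ell^2/D$ of these pairs.

Suppose that $g$ members of $Z$ lie outside the most frequent value of $T$ on $Z$. Then every member differs on $T$ from at least $g$ others. So $T$ differs on at least $sg/2$ unordered pairs, and it threatens at least one ordering of each. Hence $g<2\tau/s$. Lemma 2 now gives
$$\mathbb E[C^*\mid\sigma]\ge\theta\cdot\frac{s^2(s-1)}{8\tau}\ge\frac{\theta u_\ell D}8.$$

Together with (4), this yields $\Pr[\bar i\in F_\ell\mid\sigma]\le16B\,\mathbb E[C^*\mid\sigma]/D$. Average over $\sigma$ and sum over $\ell$. The probability that no counter errs and yet $\bar i\notin U_q$ is at most $1/m+16qB\cdot\mathrm{OPT}/D$.

**Step 2: Its verification succeeds.** Suppose that no counter errs, that $C^*\le D$, and that the conclusion of Lemma 1 holds for Verify$(\bar i,D)$.

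For each $j\in A_\ell$, the pair $(\bar i,j)$ is then open after batch $\ell$. The policy $\Phi^*$ eliminates $j$ using a test that threatens this pair. That test lies outside the batch, because $j$ survived the batch. By Lemma 9, each such test accounts for fewer than $u_\ell/D$ members of $A_\ell$. Hence $|A_\ell|<u_\ell$. So Verify never gives up, and $A_q=\emptyset$.

By Markov's inequality, $\Pr[C^*>D]\le\mathrm{OPT}/D$. The total failure probability is therefore at most
$$\frac1N+\frac2m+\frac{(16qB+1)\,\mathrm{OPT}}D.$$
This is $O(qB\cdot\mathrm{OPT}/D)$, since $D\le2m$ and $\mathrm{OPT}\ge1$. ∎

### D.4 Proof of Lemma 12

Represent every set in the attempt by its indicator bits. There are $N^{O(1)}$ such bits in all. Call a gate a *small threshold* if it has $N^{O(1)}$ inputs and checks whether at least $t$ of them are 1, where $t=O(\log N)$. It is an OR of $N^{O(\log N)}$ ANDs.

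Once the coins are fixed, each of the following is computed from earlier bits by a constant number of layers of AND, OR, NOT and small threshold gates.

- **Counters.** A counter is a small threshold on a fixed subset of its input bits.
- **Saturate.** Whether a pair is open is determined by its membership in $P$ and a small threshold on the bits of $Q$. Candidates and $Q$ are updated using counters and fixed coins.
- **Survival.** Hypothesis $j$ survives $W$ exactly when, for every $T$, either $T\notin W$ or $\omega_T\ne-T(j)$.
- **Plausibility.** This combines survival bits with the conditions $a_{ij}<L$, which are negated small thresholds.
- **Comparisons.** For plausible $i$ and $j$, both $a_{ij}$ and $a_{ji}$ lie in $\{0,\dots,L-1\}$, so small thresholds determine them exactly. By (1), whether $j\succ_W i$ can be read from a fixed $L\times L$ table that depends only on $i$, $j$ and the prior.

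A call to Saturate thus has depth $O(q)$, and each of Shortlist and Verify has depth $O(q^2)$. Compute Verify$(z,D)$ for all $z\in[m]$ in parallel. The output is the OR, over $z$, of the event that $z\in U_q$ and Verify$(z,D)$ succeeds. Expanding the small thresholds gives the stated size. ∎

### D.5 Proof of Theorem 13

Fix the true hypothesis and the coins of an attempt. Substitute the deterministic outcomes into the circuit of Lemma 12, so that its inputs are the noisy outcomes.

By Theorem 8(a), for some $k_0=(\log N)^{O(q^2)}$, every $k_0$-wise independent law changes the acceptance probability by at most $1/N$. For $c_1$ large enough, $k\ge(k_0+1)\log N$. Theorem 8(b) then places the actual noise within total variation distance $1/N$ of such a law.

Average over the hypothesis and the coins, and apply Lemma 11. Under the actual noise, the attempt with parameter $D$ fails with probability at most
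$$O(qB\cdot\mathrm{OPT}/D)+2/N=O(qB\cdot\mathrm{OPT}/D).$$

The attempt with parameter $2D$ is made only after this failure. Its coins are fresh, and Lemma 10 holds for every $\omega$. So it contributes
$$O(qB\cdot\mathrm{OPT}/D)\cdot O(q^2B^3LD)=O(q^3B^4L)\cdot\mathrm{OPT}$$
to the expected cost. The first attempt satisfies the same bound. The final duels cost at most $m$ and are needed with probability $O(qB\cdot\mathrm{OPT}/m)$.

There are $O(\log m)$ attempts and $B\le2N^{1/q}$, which gives the stated cost. The algorithm never constructs the circuit, and each of its steps takes polynomial time. It stops only when a single hypothesis is alive, so its answer is always correct. ∎

## Appendix E. Proof of Proposition 14: The ASRN Instance

There are $K$ noisy elements, arranged in $\lceil\log M\rceil$ blocks of size $k+1$. There are also $M$ *plain* elements, which always respond $+1$. A *codeword* is a set containing exactly one element–response pair for each noisy element, such that the responses in every block have product $+1$.

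For a set $X$ of pairs of noisy elements, let $u(X)$ be the number of noisy elements that do not appear in $X$. Put $v(X)=2K+1-|X|$ and
$$g(X)=2u(X)v(X)+\mathbf 1[X\text{ is a codeword}].$$

We claim that $g$ is nonincreasing and supermodular. Products of nonnegative, nonincreasing, supermodular functions retain all three properties, so $2uv$ has them.

Adding a pair can raise the indicator only when $u$ falls from 1 to 0. In that case $2uv$ falls by at least 2. So $g$ is nonincreasing.

For distinct pairs $a,b\notin X$, consider the second difference
$$g(X+a+b)-g(X+a)-g(X+b)+g(X).$$
The indicator contributes at least $-2$. Its contribution is negative only if, say, $X+a$ is a codeword. Then $u(X)=1$, $u(X+b)\le1$ and $u(X+a)=u(X+a+b)=0$. So $2uv$ contributes at least $2v(X)-2(v(X)-1)=2$. This proves the claim.

For an arbitrary set $S$ of pairs, let $X$ be its part on the noisy elements. Let $p(S)$ count the plain elements $e$ with $(e,+1)\in S$. Define
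$$f(S)=1-\frac{g(X)\,(M-p(S))}{2K(2K+1)M}.$$
By the product rule above, $f$ is monotone and submodular. It has $f(\emptyset)=0$, and it equals 1 once all plain elements are selected. The numerator is an integer, which gives the stated separability.

Under fair noise, select the noisy elements first. Then $f=1$ unless the responses form a codeword, which has probability at most $1/M$. In that case select all plain elements. The expected cost is at most $K+1$.

Now draw the responses uniformly from the codewords. This law is $k$-wise independent. Since $g>0$ on every subset of a codeword, every policy must select all $M$ plain elements. ∎
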